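\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Levenshtein's Bound Needs No Symmetry:\\ Sharp Cross-Talk Floors for Overcomplete Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear readout of $F$ features stored in $d<F$ dimensions is described by a matrix $M$ with unit diagonal and rank at most $d$. The rank--trace floor states that $\sum_{i\ne j}M_{ij}^2\ge F(F-d)/d$. We show that this is the case $\eps=0$ of
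\[
 \sum_{i\ne j}\bigl(M_{ij}^2-\eps^2\bigr)_+\;\ge\;(1-\eps^2)\,\frac{F(F-L)}{L},
\]
where $L$ is Levenshtein's bound on the number of lines with coherence $\eps$. The matrix need not be symmetric. The bound $L$ is taken in dimension $d$ if the code has unit-norm columns or if $L\le\binom{d+4}{5}$, and in dimension $d+1$ otherwise. It follows that Kerdock codes, the $E_8$ roots and the minimal vectors of the Leech lattice have the least worst-case cross-talk among all codes and all linear readouts of their shape. This determines the corresponding Kolmogorov widths of the octahedron.

Just above each load $\binom{d+k-1}{k}$, $k\ge2$, the same argument gives a bound stronger than Levenshtein's, even for Gram matrices. It contains the orthoplex bound and is attained by the 600-cell.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An overcomplete code $\Phi\in\R^{d\times F}$ assigns a direction to each of $F>d$ features. A linear readout $G\in\R^{F\times d}$ tries to recover the features one at a time. Once its gains are calibrated, the interface $M=G\Phi$ has unit diagonal, and the off-diagonal entries are the cross-talk between features. In a trained network $G$ and $\Phi$ are usually separate parameters, so a useful lower bound on cross-talk cannot assume that $M$ is a Gram matrix.

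Borobia, Segu\'i-Mas and Tormo-Carb\'o~\cite[Theorem~1]{borobia} base their study of trained codes on such a bound, the rank--trace floor:
\begin{equation}
 \sum_{i\ne j}M_{ij}^2\ge\frac{F(F-d)}{d},\qquad
 \max_{i\ne j}M_{ij}^2\ge W(F,d):=\frac{F-d}{d(F-1)} .
 \label{eq:welch}
\end{equation}
Unit-norm tight frames attain the first inequality. The second never forces an entry as large as $d^{-1/2}$, however many features are stored.

\paragraph{What to take from this paper.} The floor~\eqref{eq:welch} extends to a floor on the cross-talk that exceeds a tolerance $\eps$, with the dimension $d$ replaced by Levenshtein's bound $L_d(\eps)$. The extension is sharp on an infinite family of codes at quadratic load, where the second inequality in~\eqref{eq:welch} cannot be.

\subsection{Why the classical bounds do not apply}

For a tied readout, $G=\Phi^{\top}$, the orthoplex bound~\cite{chs} and Levenshtein's bounds~\cite{lev82,lev92} improve on~\eqref{eq:welch} once $F>d(d+1)/2$. Their proofs use the positive semidefiniteness of matrices obtained by applying Gegenbauer polynomials to the entries of $M$. An untied interface has no such property. The standard substitute is to apply~\eqref{eq:welch} to entrywise powers of $M$, as in Alon's theorem on perturbed identity matrices~\cite{alon}. This gives
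\begin{equation}
 \max_{i\ne j}|M_{ij}|^{2a}\;\ge\;W\Bigl(F,\tbinom{d+a-1}{a}\Bigr),\qquad a\ge1 .
 \label{eq:higherwelch}
\end{equation}
For $98\,280$ features in $24$ dimensions, \eqref{eq:welch} gives cross-talk about $0.204$ and~\eqref{eq:higherwelch} gives about $0.288$, while the best tied code has $1/2$. We prove that $1/2$ is also the untied optimum.

The proof replaces positive definiteness by a count of eigenvalues. We multiply $M$ entrywise by the projector onto the homogeneous polynomials of a given degree in the code vectors. The rank of the product is bounded, its trace is known, and it fixes a large subspace. Reweighting the features then equalises the leverage scores of a suitable sum of these projectors.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item \textbf{A floor at every tolerance.} Theorem~\ref{thm:floor} contains~\eqref{eq:welch} at $\eps=0$ and extends Levenshtein's bound to arbitrary linear readouts. For $F/d^2\to\infty$ it raises the worst-case floor from $d^{-1/2}$ to $(\sqrt3-o(1))\,d^{-1/2}$.

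\item \textbf{Exact optima beyond equiangular lines.} Corollary~\ref{cor:exact} determines the least possible cross-talk when $d$ is a power of $4$ and $d(d+1)/2<F\le d(d+2)/2$, and at six exceptional shapes.

\item \textbf{An improvement for tied codes as well.} Theorem~\ref{thm:beyond} is stronger than Levenshtein's bound on an interval above each load $\binom{d+k-1}{k}$, $k\ge2$. Its first case is the orthoplex bound.

\item \textbf{A ceiling on affine recovery.} Theorem~\ref{thm:affine} bounds the sparsity at which all features can be detected by affine probes. Asymptotically it improves the ceiling implied by~\cite{borobia} by a factor of $2$ when $F\gg d$ and of $2\sqrt3$ when $F\gg d^2$.
\end{enumerate}

\subsection{Scope}

All matrices are real. The results concern exact values and leading constants. They do not close the logarithmic gap between Alon's bound and the random construction.

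\section{Problem setting and notation}
\label{sec:setting}

Throughout, $d\ge2$. An \emph{interface} is a product $M=G\Phi$ with $G\in\R^{F\times d}$, $\Phi\in\R^{d\times F}$ and $M_{ii}=1$ for all $i$. Every unit-diagonal matrix of rank at most $d$ is an interface. A readout with arbitrary nonzero gains gives one after its rows are rescaled. Table~\ref{tab:notation} collects the symbols.

\begin{table}[ht]
\centering
\caption{Notation. Features are indexed by $i,j$ and degrees by $a,b,k,r$.}
\label{tab:notation}
\small
\begin{tabular}{ll}
\toprule
symbol & meaning\\
\midrule
$\phi_j,\ g_i$ & columns of $\Phi$ and rows of $G$, so $M_{ij}=\langle g_i,\phi_j\rangle$\\
$\mu(M)$ & worst-case cross-talk $\max_{i\ne j}|M_{ij}|$\\
$\mu(F,d)$ & infimum of $\mu(M)$ over all interfaces of that shape\\
$A\circ B,\ \langle A,B\rangle,\ \norm{A}$ & entrywise product, Frobenius inner product, Frobenius norm\\
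$x_+$ & $\max(x,0)$\\
$D_a=\binom{d+a-1}{a}$ & number of monomials of degree $a$; $D_{-1}=D_{-2}=0$\\
$\delta_a,\ m_a$ & $D_a-D_{a-1}$ and $D_a-D_{a-2}$, positive for $a\ge0$\\
$\gamma_a$ & $\delta_a\delta_{a+1}/m_{a+1}$\\
\bottomrule
\end{tabular}
\end{table}

Let $C_a$ be the Gegenbauer polynomial with parameter $d/2$. It is defined by $C_{-2}=C_{-1}=0$, $C_0=1$ and
\begin{equation}
 tC_a=\beta_aC_{a+1}+(1-\beta_a)C_{a-1},\qquad
 \beta_a=\frac{a+1}{2a+d}=\frac{\delta_a}{m_{a+1}}\qquad(a\ge0).
 \label{eq:rec}
\end{equation}
Write $t_a$ for the largest zero of $C_a$, $a\ge1$. We use the standard facts~\cite{szego} that $0=t_1<t_2<\dotsb$, that $t_a\to1$, that $C_a>0$ on $(t_a,\infty)$, and that $C_{a+1}<0$ on $[t_a,t_{a+1})$. Put $Z_a=(C_a-C_{a-2})/m_a$. Appendix~\ref{app:poly} derives the following from~\eqref{eq:rec}:
\begin{gather}
 tC_a-C_{a-1}=\delta_aZ_{a+1},\label{eq:id1}\\
 (1-t^2)C_a=\delta_a(Z_a-tZ_{a+1})=\gamma_a(Z_a-Z_{a+2}),\label{eq:id2}\\
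 C_{a+1}/C_{a-1}\ \text{is strictly increasing on }[t_a,1]\quad(a\ge1).\label{eq:mono}
\end{gather}

For $k\ge1$ and $t_k\le\eps\le t_{k+1}$ we have $C_{k+1}(\eps)\le0<C_{k-1}(\eps)$, so $Z_{k+1}(\eps)<0$. Define
\begin{equation}
 L_d(\eps)=D_{k-1}-\frac{C_{k-1}(\eps)}{Z_{k+1}(\eps)}
 =D_k-\frac{\eps\,C_k(\eps)}{Z_{k+1}(\eps)}
 =D_{k-1}+\frac{m_{k+1}}{1-C_{k+1}(\eps)/C_{k-1}(\eps)} .
 \label{eq:L}
\end{equation}
The three forms agree by~\eqref{eq:id1} and the definition of $Z_{k+1}$. This is Levenshtein's bound for lines in $\R^d$~\cite{lev82,lev92}; the proofs below use only the formula. By~\eqref{eq:L} and~\eqref{eq:mono}, $L_d$ is a continuous increasing bijection from $[0,1)$ to $[d,\infty)$ with $L_d(t_k)=D_k$. We write $\lambda(F,d)=L_d^{-1}(F)$.

The first two pieces have endpoints $t_2^2=1/(d+2)$ and $t_3^2=3/(d+4)$, and are
\begin{equation}
 L_d(\eps)=\frac{d(1-\eps^2)}{1-d\eps^2}\quad(0\le\eps\le t_2),\qquad
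 L_d(\eps)=\frac{d(d+2)(1-\eps^2)}{3-(d+2)\eps^2}\quad(t_2\le\eps\le t_3).
 \label{eq:firsttwo}
\end{equation}
In particular $\lambda(F,d)^2=W(F,d)$ for $d\le F\le D_2$.

\section{The linear-readout floor with a tolerance}
\label{sec:floor}

\begin{theorem}[Levenshtein floor for arbitrary readouts]
\label{thm:floor}
Let $M=G\Phi$ be an interface and let $0\le\eps<1$. Then
\begin{equation}
 \sum_{i\ne j}\bigl(M_{ij}^2-\eps^2\bigr)_+\;\ge\;(1-\eps^2)\,\frac{F(F-L)}{L}
 \label{eq:floor}
\end{equation}
holds with $L=L_d(\eps)$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\eps\le t_5$, or equivalently $L_d(\eps)\le\binom{d+4}{5}$;
\item the columns of $\Phi$ have unit norm.
\end{enumerate}
For every interface and every $\eps\in[0,1)$ it holds with $L=L_{d+1}(\eps)$.
\end{theorem}

Since $L_d(0)=d$, case (a) at $\eps=0$ is~\eqref{eq:welch}. The proof rests on Proposition~\ref{prop:master}, which is used again in Section~\ref{sec:beyond}.

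\subsection{Leverage of the polynomial lifts}

For $a\ge0$ let $V_a\in\R^{F\times D_a}$ have as its $j$th row the monomials of degree $a$ evaluated at $\phi_j$. Fix $r\ge0$ with $F>D_r$, and let $J=\{r,r-2,r-4,\dots\}\cap\mathbb Z_{\ge0}$. Call $\Phi$ \emph{generic} if, for each $a\le r$, every $D_a\times D_a$ minor of $V_a$ is nonzero.

Given weights $w_1,\dots,w_F>0$, put
\[
 \cH_a=\bigl\{(\sqrt{w_j}\,p(\phi_j))_{j=1}^F:\ p\text{ a homogeneous polynomial of degree }a\bigr\},
 \qquad \cH_{-1}=\{0\},
\]
and let $P_a$ be the orthogonal projector of $\R^F$ onto $\cH_a$. Always $\dim\cH_a\le D_a$, with equality for $a\le r$ if $\Phi$ is generic. With equal weights, the diagonal of $P_1$ consists of the usual leverage scores of the code.

\begin{lemma}[Leverage can be equalised]
\label{lem:weights}
Let $\Phi$ be generic, let $c_a>0$ for $a\in J$, and put $\tau=\sum_{a\in J}c_aD_a$. There are positive weights for which every diagonal entry of $X=\sum_{a\in J}c_aP_a$ equals $\tau/F$.
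\end{lemma}

\begin{proof}
On the hyperplane $\sum_ju_j=0$ consider
\[
 f(u)=\sum_{a\in J}c_a\log\det\bigl(V_a^{\top}\diag(e^{u_1},\dots,e^{u_F})V_a\bigr).
\]
By the Cauchy--Binet formula, the determinant is a linear combination of the terms $\exp(\sum_{j\in S}u_j)$ with $|S|=D_a$. Genericity makes all the coefficients positive. Hence
\[
 f(u)\ge\text{const}+\sum_{a\in J}c_a\max_{|S|=D_a}\sum_{j\in S}u_j .
\]
As $1\le D_a<F$, each maximum is strictly positive for $u\ne0$ in the hyperplane. It is also continuous and positively homogeneous. So $f$ tends to infinity with $u$ and has a minimiser, at which all its partial derivatives agree. For $w_j=e^{u_j}$, differentiation gives $\partial f/\partial u_j=\sum_ac_a(P_a)_{jj}=X_{jj}$. Finally $\tr X=\tau$.
\end{proof}

\begin{lemma}[The interface acts on the lifts]
\label{lem:ladder}
Let $M=G\Phi$ be an interface with $\Phi$ generic. For any positive weights put $A_a=M\circ P_a$.
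\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $\norm{A_a}^2\ge D_a-\gamma_a$ for $0\le a\le r$.
\item Let $a<b$ lie in $J$. If $b=a+2$, or if $\Phi$ has unit-norm columns, then $\langle A_a,A_b\rangle=D_a$.
\item $\norm{A_r}^2\ge D_r-(F-D_r)(1-1/d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_i=\diag(M_{i1},\dots,M_{iF})$. It acts as multiplication by the linear form $\langle g_i,\cdot\rangle$, so $T_i\cH_a\subseteq\cH_{a+1}$. Row $i$ of $A_a$ is the transpose of $T_iP_ae_i$, which lies in $\cH_{a+1}$. For $y\in\cH_{a-1}$ we have $T_iy\in\cH_a$, and therefore
\[
 (A_ay)_i=e_i^{\top}P_aT_iy=e_i^{\top}T_iy=y_i .
\]
Also $A_a$ and $P_a$ have the same diagonal. Thus, for $0\le a\le r$,
\begin{equation}
 A_aP_{a+1}=A_a,\qquad A_aP_{a-1}=P_{a-1},\qquad \tr A_a=D_a .
 \label{eq:ladder}
\end{equation}

(i) By~\eqref{eq:ladder}, $A_a$ has at most $D_{a+1}$ nonzero eigenvalues, counted with algebraic multiplicity, and at least $D_{a-1}$ of them equal $1$. Remove $D_{a-1}$ such eigenvalues. At most $m_{a+1}$ nonzero ones remain, and their sum is $\delta_a$. By Schur's inequality, $\norm{A_a}^2$ is at least the sum of the squared moduli of the eigenvalues. Cauchy--Schwarz now gives
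\[
 \norm{A_a}^2\ge D_{a-1}+\frac{\delta_a^2}{m_{a+1}}=D_a-\gamma_a ,
\]
where we used $m_{a+1}=\delta_a+\delta_{a+1}$.

(ii) In both cases $\cH_{a+1}\subseteq\cH_{b-1}$. For $b=a+2$ the two spaces coincide. For unit-norm columns, multiplying a polynomial by $x_1^2+\dots+x_d^2$ raises its degree by two and leaves its values on the code unchanged. Hence $A_bP_{a+1}=P_{a+1}$, and
\[
 \langle A_a,A_b\rangle=\langle A_aP_{a+1},A_b\rangle=\langle A_a,A_bP_{a+1}\rangle
 =\tr(A_aP_{a+1})=D_a .
\]

(iii) Let $q=F-D_r$ and $N=M\circ(I-P_r)$. Then $\tr N=q$ and $\rank N\le\rank M\cdot\rank(I-P_r)\le dq$. The eigenvalue argument of (i) gives $\norm{N}^2\ge q^2/(dq)=q/d$. Since $A_r=I-N$, we obtain $\norm{A_r}^2\ge F-2q+q/d$, as claimed.
\end{proof}

\begin{proposition}[The weighted floor]
\label{prop:master}
Let $M=G\Phi$ be an interface with $F>D_r$. Suppose that $r\le3$ or that $\Phi$ has unit-norm columns. Let $c_a>0$ for $a\in J$, let $\tau=\sum_{a\in J}c_aD_a$, and let $0\le\eps<1$. Then
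\begin{equation}
 \frac{\tau^2}{F^2}\sum_{i,j=1}^F\bigl(M_{ij}^2-\eps^2\bigr)_+
 \;\ge\;(1-\eps^2)\sum_{a,b\in J}c_ac_bD_{\min(a,b)}-\sum_{a\in J}\gamma_ac_a^2 .
 \label{eq:master}
\end{equation}
The inequality remains true if $\gamma_r$ is replaced by $(F-D_r)(1-1/d)$.
\end{proposition}

\begin{proof}
Distinct monomials are linearly independent functions, so each minor in the definition of genericity is a nonzero polynomial in $\Phi$. Generic codes are therefore dense. Normalising columns preserves genericity, so they are also dense among unit-norm codes. If $\Phi'\to\Phi$, the readouts $g_i'=g_i/\langle g_i,\phi_i'\rangle$ give interfaces converging to $M$. The left side of~\eqref{eq:master} is continuous in $M$ and the right side does not depend on $M$. We may thus assume that $\Phi$ is generic.

Take $X$ from Lemma~\ref{lem:weights}. It is positive semidefinite with constant diagonal, so $|X_{ij}|\le\tau/F$. The left side of~\eqref{eq:master} is consequently at least
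\[
 \sum_{i,j}(M_{ij}^2-\eps^2)X_{ij}^2
 =\sum_{a,b\in J}c_ac_b\bigl(\langle A_a,A_b\rangle-\eps^2\langle P_a,P_b\rangle\bigr).
\]
Orthogonal projectors satisfy $\langle P_a,P_b\rangle\le D_{\min(a,b)}$. If $r\le3$, distinct elements of $J$ differ by exactly two. So under either hypothesis Lemma~\ref{lem:ladder}(ii) evaluates all the products $\langle A_a,A_b\rangle$ with $a\ne b$. Part (i) bounds those with $a=b$ and gives~\eqref{eq:master}. Using part (iii) for $a=b=r$ gives the last statement.
\end{proof}

\subsection{Choosing the coefficients}

\begin{lemma}[The quadratic form telescopes]
\label{lem:coeff}
Let $0\le\eps<1$, with $\eps>t_r$ if $r\ge1$. Put $c_a=Z_a(\eps)-Z_{a+2}(\eps)$ for $a\in J$, and $z=-Z_{r+2}(\eps)$. Then every $c_a$ is positive, $\tau=C_r(\eps)+zD_r$, and the right side of~\eqref{eq:master} equals $(1-\eps^2)z\tau$.
\end{lemma}

\begin{proof}
All polynomials are evaluated at $\eps$, and all summation indices lie in $J$. By~\eqref{eq:id2}, $\gamma_ac_a=(1-\eps^2)C_a>0$. We have $D_a=\sum_{l\le a}m_l$, $C_a=\sum_{l\le a}m_lZ_l$ and $\sum_{b\ge l}c_b=Z_l+z$. Hence
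\[
 \sum_{b}c_bD_{\min(a,b)}=\sum_{l\le a}m_l\sum_{b\ge l}c_b=C_a+zD_a .
\]
The case $a=r$ is the formula for $\tau$. For every $a\in J$ it follows that
\[
 (1-\eps^2)\sum_bc_bD_{\min(a,b)}-\gamma_ac_a=(1-\eps^2)zD_a .
\]
Multiply by $c_a$ and sum over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Assume (a) or (b) and put $L=L_d(\eps)$. There is nothing to prove if $F\le L$. Otherwise choose $k\ge1$ with $t_k\le\eps\le t_{k+1}$, taking $k\le4$ in case (a), and let $r=k-1$. Then $F>L\ge D_k>D_r$, so Proposition~\ref{prop:master} applies. For the coefficients of Lemma~\ref{lem:coeff} we have $z=-Z_{k+1}(\eps)>0$, and $\tau/z=L$ by~\eqref{eq:L}. Therefore
\[
 \sum_{i,j}\bigl(M_{ij}^2-\eps^2\bigr)_+\ge(1-\eps^2)\frac{F^2}{L}.
\]
The diagonal contributes $(1-\eps^2)F$, and subtracting it gives~\eqref{eq:floor}.

For the last statement let $\rho=\max_j\norm{\phi_j}_2$ and set
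\[
 \tilde\phi_j=\rho^{-1}\Bigl(\phi_j,\sqrt{\rho^2-\norm{\phi_j}_2^2}\Bigr),\qquad
 \tilde g_i=(\rho g_i,0).
\]
This factors the same matrix $M$ through a unit-norm code in $\R^{d+1}$, to which case (b) applies.
\end{proof}

\begin{remark}[Provenance]
The function $L_d$ and the case $G=\Phi^{\top}$, $\mu(M)\le\eps$ of the theorem are due to Levenshtein~\cite{lev82,lev92}. The coefficients in Lemma~\ref{lem:coeff} are, up to scale, those of his Christoffel--Darboux kernel. Lemma~\ref{lem:weights} is the log-determinant scaling of Barthe~\cite{barthe}, known also as Forster's transform~\cite{forster}, applied to several subspaces at once. The step that removes the need for a Gram matrix is Lemma~\ref{lem:ladder}.
\end{remark}

\subsection{The worst-case form}

\begin{corollary}[Worst-case cross-talk]
\label{cor:max}
Let $M=G\Phi$ be an interface with $F>d$. Then $\mu(M)\ge\lambda(F,d+1)$. If $F\le\binom{d+4}{5}$ or $\Phi$ has unit-norm columns, then $\mu(M)\ge\lambda(F,d)$. In particular, for $D_2\le F\le D_3$,
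\[
 \mu(F,d)^2\;\ge\;\frac{3F-d^2-2d}{(d+2)(F-d)} .
\]
\end{corollary}

\begin{proof}
Suppose $\eps=\mu(M)$ were below the stated value. Then $L<F$, and $\eps<t_5$ in the case $F\le D_5$. The left side of~\eqref{eq:floor} would vanish while the right side is positive. The explicit formula inverts~\eqref{eq:firsttwo}.
\end{proof}

Let $x_k$ be the largest zero of the Hermite polynomial $\mathrm{He}_k$, where $\mathrm{He}_0=1$, $\mathrm{He}_1=x$ and $\mathrm{He}_{a+1}=x\,\mathrm{He}_a-a\,\mathrm{He}_{a-1}$. Thus $x_2=1$, $x_3=\sqrt3$, $x_4=\sqrt{3+\sqrt6}$, and $x_k\sim2\sqrt k$~\cite{szego}.

\begin{corollary}[Polynomial load]
\label{cor:poly}
Fix $k\ge1$. For each fixed $x\in(x_k,x_{k+1})$ we have $L_d(x/\sqrt d)=O(d^k)$. Consequently, if $d\to\infty$ and $F/d^k\to\infty$, then
\[
 \mu(F,d)\ge\bigl(x_{k+1}-o(1)\bigr)d^{-1/2}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:rec}, the polynomials $\widehat C_a(x)=a!\,d^{-a/2}C_a(x/\sqrt d)$ satisfy
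\[
 \widehat C_{a+1}=\Bigl(1+\frac{2a}d\Bigr)x\,\widehat C_a-a\Bigl(1+\frac{a-1}d\Bigr)\widehat C_{a-1}.
\]
So $\widehat C_a\to\mathrm{He}_a$ coefficientwise, and $\sqrt d\,t_a\to x_a$. For large $d$ the point $\eps=x/\sqrt d$ lies in $(t_k,t_{k+1})$. Since $\mathrm{He}_{k+1}(x)<0<\mathrm{He}_{k-1}(x)$, the ratio $-C_{k+1}(\eps)/C_{k-1}(\eps)$ is positive and of order $d$. As $m_{k+1}=O(d^{k+1})$, the last form in~\eqref{eq:L} gives the first claim. Applied in dimension $d+1$, it shows that $\lambda(F,d+1)>x/\sqrt{d+1}$ eventually. Use Corollary~\ref{cor:max} and let $x\uparrow x_{k+1}$.
\end{proof}

For $F=\lfloor d^{\alpha}\rfloor$ with $k<\alpha<k+1$, the best constant that~\eqref{eq:higherwelch} gives in place of $x_{k+1}$ is $(k!)^{1/(2k)}$. The corollary raises it from $1.19$ to $1.73$ at $k=2$ and from $1.35$ to $2.33$ at $k=3$. The ratio tends to $2\sqrt e$ as $k$ grows.

\section{Untying the readout does not improve the extremal codes}
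\label{sec:exact}

We use the following known line systems. If $d\ge4$ is a power of $4$, the Kerdock construction gives $d(d+2)/2$ unit vectors in $\R^d$ with coherence $d^{-1/2}$~\cite{ccks}. Each row of Table~\ref{tab:exact} is realised by $F$ unit vectors in $\R^d$ with coherence $\eps$; see~\cite{lev92,ckm}, and~\cite{borodachov} for dimension $22$.

\begin{table}[ht]
\centering
\caption{Six shapes at which the least cross-talk is determined. The two earlier bounds are rounded to three decimals.}
\label{tab:exact}
\small
\begin{tabular}{lrrccc}
\toprule
code & $d$ & $F$ & $\sqrt{W(F,d)}$ & best of~\eqref{eq:higherwelch} & $\eps=\mu(F,d)$\\
\midrule
$E_6$ root lines & 6 & 36 & 0.378 & 0.378 & $1/2$\\
$E_7$ root lines & 7 & 63 & 0.359 & 0.377 & $1/2$\\
$E_8$ root lines & 8 & 120 & 0.343 & 0.374 & $1/2$\\
derived from the Leech lattice & 22 & 1\,408 & 0.212 & 0.239 & $1/3$\\
derived from the Leech lattice & 23 & 2\,300 & 0.208 & 0.238 & $1/3$\\
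Leech minimal lines & 24 & 98\,280 & 0.204 & 0.288 & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Exact optima]
\label{cor:exact}
If $d\ge4$ is a power of $4$, then
\[
 \mu(F,d)=d^{-1/2}\qquad\text{for}\quad\frac{d(d+1)}2<F\le\frac{d(d+2)}2,
\]
and $\mu(F,d)>d^{-1/2}$ for all larger $F$. In each row of Table~\ref{tab:exact}, $\mu(F,d)=\eps$.
\end{corollary}

\begin{proof}
The tied readouts of the codes above, and of their subsets, give the upper bounds. For the full Kerdock code and the first five rows we have $t_2\le\eps\le t_3$, and~\eqref{eq:firsttwo} gives $L_d(\eps)=F$. For $d=24$ the polynomial $C_5$ is proportional to $t(4t^2-1)(16t^2-1)$. So $t_5=1/2$ and $L_{24}(1/2)=\binom{28}{5}=98\,280$. In each case $F\le D_5$, and Corollary~\ref{cor:max} gives the matching lower bound.

The same corollary gives the strict inequality at $F=d(d+2)/2+1$. It persists for larger $F$, because a principal submatrix of an interface is an interface. The lower bound on the rest of the Kerdock range is Corollary~\ref{cor:orthoplex} below.
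\end{proof}

\begin{remark}[Equality in the floor]
Take a unit-norm code with coherence $\eps$ and exactly $L=L_d(\eps)$ columns, such as those just used. Repeat each column $n$ times and use the tied readout. Then $F=nL$, and both sides of~\eqref{eq:floor} equal $(1-\eps^2)F(n-1)$. So Theorem~\ref{thm:floor} is attained at arbitrarily high load.
\end{remark}

\begin{remark}[Widths of the octahedron]
The $d$th Kolmogorov width of the unit ball of $\ell_1^F$ in $\ell_\infty^F$ is the least value of $\max_{i,j}|(A-I)_{ij}|$ over matrices $A$ of rank at most $d$. It equals $\mu(F,d)/(1+\mu(F,d))$. Indeed, $A=M/(1+\mu(M))$ has error $\mu(M)/(1+\mu(M))$. Conversely, rescaling the rows of a matrix with error $\xi<1$ gives an interface with cross-talk at most $\xi/(1-\xi)$. The widths in Corollary~\ref{cor:exact} are therefore $1/(1+\sqrt d)$, $1/3$ and $1/4$.
\end{remark}

\section{Just above each $D_k$ the floor is higher than Levenshtein's}
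\label{sec:beyond}

When $F$ exceeds $D_k$ only slightly, the complement of $\cH_k$ is small, and part (iii) of Lemma~\ref{lem:ladder} becomes the better estimate.

\begin{theorem}[Higher orthoplex bounds]
\label{thm:beyond}
Let $k\ge2$ and let $t_k\le\eps<1$ satisfy $Z_k(\eps)<0$. Let $M=G\Phi$ be an interface with $\mu(M)\le\eps$. If $k\le3$ or $\Phi$ has unit-norm columns, then
\begin{equation}
 F\;\le\;B_k(\eps):=D_k+\frac{(d\eps^2-1)_+}{d-1}\cdot\frac{C_k(\eps)}{-Z_k(\eps)} .
 \label{eq:beyond}
\end{equation}
Moreover, for all $d,k\ge2$, every $\eps>t_k$ sufficiently close to $t_k$ satisfies $Z_k(\eps)<0$ and $B_k(\eps)<L_d(\eps)$.
\end{theorem}

\begin{proof}
Since $B_k(\eps)\ge D_k$, we may assume that $q=F-D_k>0$. Take $c_{k-2},c_{k-4},\dots$ from Lemma~\ref{lem:coeff} with $r=k-2$. Put $z=-Z_k(\eps)>0$ and
\[
 \tau_0=\sum_{a\le k-2}c_aD_a=C_{k-2}(\eps)+zD_{k-2}=C_k(\eps)+zD_k>0 .
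\]
Adjoin a free coefficient $c_k=c>0$ and apply the last statement of Proposition~\ref{prop:master} with $r=k$. Only diagonal entries contribute to the left side. After division by $1-\eps^2$ the inequality reads
\[
 \frac{(\tau_0+cD_k)^2}{F}\ge z\tau_0+2c\tau_0+c^2D_k-c^2q(1+\eta),
 \qquad \eta=\frac{d\eps^2-1}{d(1-\eps^2)} .
\]
Substituting $D_k=F-q$ and cancelling gives
\begin{equation}
 \frac{(\tau_0-cq)^2}{F}+c^2q\eta\;\ge\;z\tau_0 .
 \label{eq:quad}
\end{equation}
If $\eta\le0$, the choice $c=\tau_0/q$ contradicts~\eqref{eq:quad}, so in that case $F\le D_k$. If $\eta>0$, take $c=\tau_0/(q+\eta F)$. The left side of~\eqref{eq:quad} becomes $\tau_0^2/(F+q/\eta)$, and hence
\[
 F+\frac q\eta\le\frac{\tau_0}{z}=D_k+\frac{C_k(\eps)}{z}.
\]
Thus $q\le\frac{\eta}{1+\eta}\,C_k(\eps)/z$. Since $\frac{\eta}{1+\eta}=\frac{d\eps^2-1}{d-1}$, this is~\eqref{eq:beyond}.

For the comparison, $Z_k(t_k)=-C_{k-2}(t_k)/m_k<0$, so $Z_k<0$ near $t_k$. By~\eqref{eq:id2}, $Z_k(t_k)=t_kZ_{k+1}(t_k)$. The middle form in~\eqref{eq:L} then gives, as $\eps\downarrow t_k$,
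\[
 \frac{B_k(\eps)-D_k}{L_d(\eps)-D_k}
 =\frac{(d\eps^2-1)_+}{d-1}\cdot\frac{Z_{k+1}(\eps)}{\eps Z_k(\eps)}
 \;\longrightarrow\;\frac{(dt_k^2-1)_+}{(d-1)t_k^2}.
\]
The limit is less than one because $0<t_k<1$.
\end{proof}

\begin{corollary}[Orthoplex bound for arbitrary readouts]
\label{cor:orthoplex}
If $F>d(d+1)/2$, then $\mu(F,d)\ge d^{-1/2}$.
\end{corollary}

\begin{proof}
Suppose $\mu(M)<d^{-1/2}$ and put $\eps=\max(\mu(M),t_2)<d^{-1/2}$. Then $Z_2(\eps)=(d\eps^2-1)/(d-1)<0$, and Theorem~\ref{thm:beyond} with $k=2$ gives $F\le D_2$.
\end{proof}

\begin{corollary}[The 600-cell attains the bound]
\label{cor:600}
Every linear readout of a unit-norm code with $d=4$ and $F=60$ has $\mu(M)\ge\cos(\pi/5)$. The tied readout of the $60$ diameters of the 600-cell attains this value.
\end{corollary}

\begin{proof}
For $d=4$ we have $C_3=32t^3-12t$, $C_5=192t^5-160t^3+24t$, $D_5=56$, $m_5=36$ and $t_5^2=(5+\sqrt7)/12$. The 600-cell has coherence $\eps=\cos(\pi/5)=(1+\sqrt5)/4>t_5$. At this point $C_5=\sqrt5-1$, $Z_5=-1/6$ and $(4\eps^2-1)/3=(1+\sqrt5)/6$. Hence
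\[
 B_5(\eps)=56+(\sqrt5+1)(\sqrt5-1)=60 .
\]
Since $C_5/(-Z_5)=m_5/(C_3/C_5-1)$, \eqref{eq:mono} shows that $B_5$ is strictly increasing near $\eps$. Smaller cross-talk would therefore force $F<60$.
\end{proof}

Levenshtein's bound does not give this conclusion even for tied codes, since $L_4(\cos(\pi/5))\approx60.33$.

\begin{remark}[The size of the gain]
\label{rem:gain}
Take $k=3$ and $\eps^2=9/(3d+11)$, so that $t_3<\eps<t_4$. The recurrence gives
\begin{gather*}
 C_3=\frac{d(d+2)}6\,t\bigl((d+4)t^2-3\bigr),\qquad
 Z_3=\frac{t((d+2)t^2-3)}{d-1},\\
 Z_4=\frac{(d+2)(d+4)t^4-6(d+2)t^2+3}{d^2-1}.
\end{gather*}
Thus $Z_3(\eps)<0$, and
\[
 B_3(\eps)-D_3=\frac{d(d+2)(6d-11)}{30(3d+11)}\sim\frac{d^2}{15},
 \qquad L_d(\eps)-D_3\sim\frac{d^2}{12}.
\]
The bound on the number of lines falls by $(1+o(1))\,d^2/60$. At $d=100$ it falls from $172\,514$ to $172\,343$.
\end{remark}

\section{The affine level: a ceiling on sparsity}
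\label{sec:affine}

Following~\cite{borobia}, consider the states $\sum_{j\in S}\phi_j$ with $|S|\le s$. Feature $i$ is \emph{affinely separable at sparsity $s$} if some hyperplane strictly separates the states with $i\in S$ from those with $i\notin S$. A separating probe may have a few large cross-talk entries, so a bound on the maximum does not apply directly. The summed form~\eqref{eq:floor} does.

\begin{theorem}[Load under affine separability]
\label{thm:affine}
Let $s\ge2$ and $\eps=1/(2s-1)$. If every feature of $\Phi\in\R^{d\times F}$ is affinely separable at sparsity $s$, then $F<2L_{d+2}(\eps)$. If also $\Phi$ has unit-norm columns or $L_{d+1}(\eps)\le\binom{d+5}{5}$, then $F<2L_{d+1}(\eps)$.
\end{theorem}

\begin{proof}
Fix $i$ and a separating functional $v$, oriented to be larger when $i\in S$. Comparing $S=\{i\}$ with $S=\emptyset$ shows that we can scale it to have $\langle v,\phi_i\rangle=1$. Put $y_j=\langle v,\phi_j\rangle$.

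Among the numbers $(y_j)_+$ with $j\ne i$, let $p$ be the sum of the $s$ largest and $\alpha$ the $s$th largest. Among the numbers $(-y_j)_+$ with $j\ne i$, let $p'$ be the sum of the $s-1$ largest and $\alpha'$ the $(s-1)$th largest. Pad the lists with zeros if necessary. Some state without $i$ has score $p$, and some state with $i$ has score $1-p'$. Hence $p+p'<1$.

Let $c=(\alpha-\alpha')/2<1$ and $\rho=(\alpha+\alpha')/2$. Then
\[
 \sum_{j\ne i}\bigl(|y_j-c|-\rho\bigr)_+=p-s\alpha+p'-(s-1)\alpha'<1-c-(2s-1)\rho .
\]
Define $M_{ij}=(y_j-c)/(1-c)$ for all $j$, and $u=\rho/(1-c)$. Then $M_{ii}=1$ and
\[
 \sum_{j\ne i}\bigl(|M_{ij}|-u\bigr)_+<1-u/\eps\le1-u .
\]
In particular $u<\eps$, and $|M_{ij}|<1$ for $j\ne i$. If some off-diagonal $|M_{ij}|$ exceeds $\eps$, raising the threshold from $u$ to $\eps$ lowers the sum by at least $\eps-u$. Otherwise it lowers the sum to zero. In both cases $\sum_{j\ne i}(|M_{ij}|-\eps)_+<1-\eps$, and so
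\[
 \sum_{j\ne i}\bigl(M_{ij}^2-\eps^2\bigr)_+<1-\eps^2 .
\]

Do this for every $i$. Each row of $M$ is an affine function of the $\phi_j$, so $M$ is an interface for the code $(\phi_j,1)/\sqrt2$ in $\R^{d+1}$. That code has unit-norm columns if $\Phi$ does. Summing over $i$ and applying Theorem~\ref{thm:floor} in dimension $d+1$ gives $(F-L)/L<1$ for the stated values of $L$.
\end{proof}

\begin{corollary}[The largest separable sparsity]
\label{cor:sparsity}
Suppose all features of $\Phi\in\R^{d\times F}$ are affinely separable at sparsity $s$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If $k\ge1$ is fixed, $d\to\infty$ and $F/d^k\to\infty$, then $s\le(1+o(1))\sqrt d/(2x_{k+1})$.
\item If $d\ge16$ is a power of $4$ and $(d+1)(\sqrt d+2)\le F\le d(d+2)/2$, then $s\le\sqrt d/2$, and some code attains this value.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We may assume $s\ge2$. Fix $x\in(x_k,x_{k+1})$. If $1/(2s-1)\le x/\sqrt{d+2}$, then Theorem~\ref{thm:affine} and Corollary~\ref{cor:poly} give $F=O(d^k)$. So eventually $2s-1<\sqrt{d+2}/x$. Let $x\uparrow x_{k+1}$.

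(ii) At sparsity $\sqrt d/2+1$ we have $\eps=1/(\sqrt d+1)\le(d+3)^{-1/2}$. The first formula in~\eqref{eq:firsttwo} gives $2L_{d+1}(\eps)=(d+1)(\sqrt d+2)\le F$. This excludes that sparsity and all larger ones. For attainment, take $F$ vectors of the Kerdock code and the probe $v=\phi_i$. At $s=\sqrt d/2$, states without $i$ score at most $1/2$, and states with $i$ score at least $1/2+d^{-1/2}$.
\end{proof}

For comparison, when $F\ge2d$ the leverage bound on the collision frontier in~\cite{borobia}, applied to a feature of leverage at most $d/F$, gives $s<1+W(F,d)^{-1/2}$. This is $(1+o(1))\sqrt d$ at all the loads in Corollary~\ref{cor:sparsity}.

\section{Background and related work}
\label{sec:background}

\subsection{Low-rank approximation of the identity}

For Gram matrices, \eqref{eq:welch} and~\eqref{eq:higherwelch} are Welch's bounds~\cite{welch}. Without symmetry, determining $\mu(F,d)$ is the width problem discussed by Pinkus~\cite{pinkus}. Melkman~\cite{melkman} related its first-order bound to equiangular lines; see also Khodulev~\cite{khodulev} for exact evaluations. Order estimates at high load are due to Gluskin~\cite{gluskin} and Alon~\cite{alon}, and Malykhin~\cite{malykhin} studies how many entries must be large. Barvinok~\cite{barvinok} combines polynomial lifts with John's theorem for the related problem of approximating convex bodies by polytopes.

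Krishna~\cite[Question~2.16]{krishna} asks whether the orthoplex and Levenshtein bounds have versions for vectors and functionals in a Banach space. Corollaries~\ref{cor:orthoplex} and~\ref{cor:max} answer these two parts of the question over the reals, with the same constants as in Hilbert space.

\subsection{Line packings}

Levenshtein's bounds come from Delsarte's linear programme~\cite{lev92}, and Barg and Nogin~\cite{bargnogin} derive bounds of this kind from the three-term recurrence. The orthoplex bound for lines is due to Conway, Hardin and Sloane~\cite{chs}, following Rankin. Bukh and Cox~\cite{bukhcox} exploit the small kernel of a Gram matrix when $F$ is close to $d$. Lemma~\ref{lem:ladder}(iii) passes to a complement in the same spirit, for a polynomial lift. Optimality of the 600-cell among tied codes is known from B\"or\"oczky~\cite{boroczky} and Andreev~\cite{andreev}.

At exponential load, the Kabatiansky--Levenshtein exponent for spherical codes was improved by OpenAI in 2026; see Barg's account~\cite{barg} and the subsequent work of Salmon~\cite{salmon}. Those results concern Gram matrices and rest on positive definite kernels. We make no claim to improve them.

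\subsection{Linear access to features in superposition}

Garg, Kleinberg and Peng~\cite{gkp} show that linear or thresholded recovery of $s$-sparse states requires $d=\Omega(s^2\log(F/s)/\log s)$ when $F$ is large enough relative to $s$. They combine Alon's bound with Tur\'an's theorem, which discards all but a fraction of order $1/s$ of the features. Theorem~\ref{thm:affine} loses only a factor of two in $F$ and has explicit constants.

\section{Limitations}
\label{sec:limitations}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{One extra dimension.} For $\eps>t_5$ and columns of unequal norm we obtain $L_{d+1}$ in place of $L_d$. The norms enter only through Lemma~\ref{lem:ladder}(ii). We do not know whether $L_d$ is valid in general.
\item \textbf{Equality is not classified.} Corollary~\ref{cor:exact} gives optimal values. It does not show that every optimal interface is symmetric.
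\item \textbf{Sharpness at higher loads is open.} We do not know whether the constant $x_{k+1}$ in Corollary~\ref{cor:poly} is optimal for any $k\ge2$.
\item \textbf{The gain for tied codes is modest.} In Remark~\ref{rem:gain} it has relative order $1/d$. We compare it with Levenshtein's bound, and have not compared it with numerically optimised linear or semidefinite programmes in individual dimensions.
\end{enumerate}

\section{Discussion}
\label{sec:discussion}

\textbf{Mean-square optimality leaves the worst case undetermined.} The tied readout of every unit-norm tight frame attains~\eqref{eq:floor} at $\eps=0$. A positive tolerance separates these codes. Fifteen copies of an orthonormal basis of $\R^8$ and the $E_8$ root lines both attain the floor at $\eps=0$, but only the root lines attain it at $\eps=1/2$.

\textbf{Leverage enters at every degree.} In~\cite{borobia}, equal leverage characterises the codes whose best readout attains~\eqref{eq:welch}. In the proof of Theorem~\ref{thm:floor}, equal leverage of the polynomial lifts is imposed by a choice of weights. The estimates of Lemma~\ref{lem:ladder} hold for all weights, so this step costs nothing, and the resulting floor can be attained exactly.

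\appendix
\section{Auxiliary proofs}
\label{app:poly}

We prove~\eqref{eq:id1}--\eqref{eq:mono}. Since $\beta_am_{a+1}=\delta_a$ and $(1-\beta_{a-1})m_a=\delta_a$, the recurrence~\eqref{eq:rec} at $a$ and at $a-1$ gives
\[
 tC_a-C_{a-1}=\delta_aZ_{a+1},\qquad C_a-tC_{a-1}=\delta_aZ_a .
\]
For $a=0$ the second identity reads $1=1$. The first identity is~\eqref{eq:id1}. Eliminate $C_{a-1}$ from this pair, and eliminate $C_{a+1}$ from the same pair written at $a+1$. The results are
\[
 \frac{(1-t^2)C_a}{\delta_a}=Z_a-tZ_{a+1},\qquad
 \frac{(1-t^2)C_a}{\delta_{a+1}}=tZ_{a+1}-Z_{a+2}.
\]
Adding them and using $1/\gamma_a=1/\delta_a+1/\delta_{a+1}$ completes~\eqref{eq:id2}.

For~\eqref{eq:mono}, put $Q_a=C_a/C_{a-1}$ for $a\ge1$. We claim that $Q_a$ vanishes at $t_a$ and is strictly increasing on $[t_a,\infty)$. This holds for $Q_1=dt$. If it holds for $Q_a$, then $\beta_aQ_{a+1}=t-(1-\beta_a)/Q_a$ is strictly increasing on $(t_a,\infty)$ and vanishes at $t_{a+1}$, which proves the claim. Finally
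\[
 \beta_a\frac{C_{a+1}}{C_{a-1}}=tQ_a-(1-\beta_a),
\]
and on $[t_a,1]$ both $t$ and $Q_a$ are nonnegative and strictly increasing.

\end{document}
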